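# One regression identity for mediation analysis with uncausally related mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mediation analysis splits the effect of a treatment into a part carried by intermediate variables and a remaining direct part. For several mediators that may share an unobserved cause, Jérolon, Baglietto, Birmelé, Perduca and Alarcon obtained formulas for the individual indirect, joint indirect, direct and total effects. We give a simpler proof of their theorem. Applying each of their two independence assumptions once shows that, at a given treatment level, all nested counterfactual outcomes have the same regression function. Restricted to a treatment arm, this identity gives the observed regression. Averaged, it gives the four formulas. The proof covers discrete and continuous mediators and needs no auxiliary conditional independence. We also specify how null sets are treated in the continuous case, and show by examples that these conventions are needed for the theorem to be true.

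## 1 Introduction

A treatment $T$ may act on an outcome $Y$ directly or by modifying intermediate variables, called *mediators*. Robins and Greenland (1992) and Pearl (2001) defined the corresponding effects through nested counterfactuals, in which the outcome and the mediator may respond to different treatments. Pearl's mediation formula expresses their means in terms of observed variables. Imai, Keele and Yamamoto (2010) established this formula under *Sequential Ignorability*, and Imai and Yamamoto (2013) considered several mediators.

When mediators have an unobserved common cause, analysing them one by one is in general biased. Jérolon et al. (2018) addressed this situation with a joint ignorability assumption, named SIMMA. Their main result, Theorem 3.1, identifies the joint indirect, direct and total effects. It also expresses the effect through one mediator in terms of the observed regression and the law of the potential mediators.

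In this article we derive the whole theorem from the identity

$$
\mathbb E[Y(t,V)\mid V,T,X]=g_t(V,X),\qquad\text{where } g_t(z,x)=\mathbb E[Y(t,z)\mid X=x]. \tag{1.1}
$$

Here $V$ is any of the vectors of potential mediators in the theorem, and $g_t$ does not depend on which one is chosen. Because $T$ is kept in the conditioning, the observed data are a special case of (1.1) and need no separate independence argument.

We use the following notation:

- $T\in\{0,1\}$: treatment
- $X\in\mathbb R^P$: pretreatment covariates
- $Z=(M,W)\in\mathcal Z\subseteq\mathbb R^K$: the mediator of interest $M$ and the other mediators $W$
- $Z(t)=(M(t),W(t))$ and $Y(t,z)$: potential mediators and potential outcomes
- $V$: any of the four vectors $(M(t'),W(t''))$, with $t',t''\in\{0,1\}$, all taking values in $\mathcal Z$
- $\mathcal L(A\mid C=c)$ or $F_{A\mid C=c}$: conditional law of $A$
- $\mu_t(z,x)=\mathbb E[Y\mid Z=z,T=t,X=x]$: observed regression.

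## 2 Brief review of earlier proofs

The shortest earlier argument known to us goes back to Pearl (2001). Recent accounts are in Nguyen et al. (2021, Appendix A.1), Ding (2023, Theorem 27.1) and Chatton et al. (2026, Appendix A). Applied to $V$, with $dF=dF_{V\mid X=x}(z)$, it reads

$$
\begin{aligned}
\mathbb E[Y(t,V)\mid X=x]
&=\int \mathbb E[Y(t,z)\mid V=z,X=x]\,dF\\
&=\int \mathbb E[Y(t,z)\mid X=x]\,dF\\
&=\int \mathbb E[Y(t,z)\mid T=t,X=x]\,dF\\
&=\int \mathbb E[Y(t,z)\mid Z=z,T=t,X=x]\,dF\\
&=\int\mu_t(z,x)\,dF.
\end{aligned}
$$

Jérolon et al. (2018, Appendix C) use a similar chain in a different order, and treat the direct and total effects in supplementary material. Both chains rely on an independence that must first be deduced from SIMMA. Both also add conditioning events, and positivity is needed at those steps for the integrands to be determined.

| Proof | Changes to the conditioning of $Y(t,z)$ | Independence to be deduced first |
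|---|---|---|
| Pearl's argument | remove $V$, add $T$, add $Z$ | $Y(t,z)\perp\!\!\!\perp V\mid X$, by contraction |
| Jérolon et al. | add $T$, remove $V$, add $Z(t)$ | $Y(t,z)\perp\!\!\!\perp T\mid V,X$, by weak union |
| This article | remove $V$, remove $T$ | none beyond taking marginals |

## 3 Multiple causally unrelated mediators

### 3.1 Effect definitions

Potential outcomes are jointly measurable in $z$ and the sample point, so that $Y(t,V)$ is a random variable. The observed variables are given by the consistency relations $Z=Z(T)$ and $Y=Y(T,Z)$. The indirect effect through $M$, the joint indirect effect, the direct effect and the total effect are

$$
\begin{aligned}
\delta(t)&=\mathbb E[Y(t,M(1),W(t))]-\mathbb E[Y(t,M(0),W(t))],\\
\delta^Z(t)&=\mathbb E[Y(t,Z(1))]-\mathbb E[Y(t,Z(0))],\\
\zeta(t)&=\mathbb E[Y(1,Z(t))]-\mathbb E[Y(0,Z(t))],\\
\tau&=\mathbb E[Y(1,Z(1))]-\mathbb E[Y(0,Z(0))].
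\end{aligned}
$$

The counterfactuals in these definitions are taken to be integrable.

### 3.2 Assumptions

The Sequential Ignorability for Multiple Mediators Assumption (SIMMA) of Jérolon et al. requires that, for all $t$, $z$ and $V$,

$$
\{Y(t,z),V\}\perp\!\!\!\perp T\mid X=x, \tag{3.1}
$$

$$
Y(t,z)\perp\!\!\!\perp V\mid T,X=x. \tag{3.2}
$$

It comes with the positivity conditions of their Appendix B: $\mathbb P(T=t\mid X=x)>0$, and $Z$ has a positive density on $\mathcal Z$ given $T=t,X=x$. Densities refer to a fixed $\sigma$-finite measure $\nu$, such as counting or Lebesgue measure.

Conditioning on $C=c$ refers to a regular conditional probability, which is carried by $\{C=c\}$ for almost every $c$. Each independence says that the conditional law of its left side is unchanged when the variable on the right is added to the conditioning. These equalities hold for all $z$, outside one null set of conditioning values. The proofs of Section 2 rely on this reading too, since they set $z$ equal to the conditioning value. Appendix A shows that it is automatic in the usual models. Example C.1 shows that the theorem is false if the null set may depend arbitrarily on $z$.

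### 3.3 Identifiability

Any of the $K$ mediators can play the role of $M$, and the dependence between the mediators is unrestricted.

**Theorem 3.1** (Jérolon et al., 2018). *Under SIMMA, $g_t$ is a version of the observed regression $\mu_t$. With this version, for $t\in\{0,1\}$,*

$$
\delta(t)=\iint\mu_t(z,x)\,\{dF_{(M(1),W(t))\mid X=x}(z)-dF_{(M(0),W(t))\mid X=x}(z)\}\,dF_X(x), \tag{3.3}
$$

$$
\delta^Z(t)=\iint\mu_t(z,x)\,\{dF_{Z\mid T=1,X=x}(z)-dF_{Z\mid T=0,X=x}(z)\}\,dF_X(x), \tag{3.4}
$$

$$
\zeta(t)=\iint\{\mu_1(z,x)-\mu_0(z,x)\}\,dF_{Z\mid T=t,X=x}(z)\,dF_X(x), \tag{3.5}
$$

$$
\tau=\int\Big\{\int\mu_1(z,x)\,dF_{Z\mid T=1,X=x}(z)-\int\mu_0(z,x)\,dF_{Z\mid T=0,X=x}(z)\Big\}\,dF_X(x). \tag{3.6}
$$

*Formulas (3.4)–(3.6) hold for every version of the regression, so $\delta^Z(t)$, $\zeta(t)$ and $\tau$ are non-parametrically identified. Formula (3.3) also holds for every version when its two counterfactual laws have densities with respect to $\nu$, as they do for discrete mediators.*

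The proof is in Appendix B. Versions are left implicit in the original statement, and Example C.2 shows why they matter in (3.3). That formula contains an unobserved joint law, which drops out when the mediators are independent.

**Corollary 3.2** (Imai and Yamamoto, 2013; Jérolon et al., 2018). *Assume SIMMA and $M(t')\perp\!\!\!\perp W(t)\mid X$ for all $t,t'$. Then*

$$
\delta(t)=\iint\mathbb E[Y\mid M=m,T=t,X=x]\,\{dF_{M\mid T=1,X=x}(m)-dF_{M\mid T=0,X=x}(m)\}\,dF_X(x).
$$

## 4 Discussion

The earlier proofs are already short, and the simplification lies in the structure of the argument. They pass from the nested counterfactual to a controlled one, and then by a second argument from the controlled counterfactual to the data. Identity (1.1) makes these two passages the same computation. That computation applies each assumption once, and neither application can be omitted (Example C.3). Positivity of the mediator density is used only at the end, to show that the choice of version is immaterial.

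The ingredients are classical. Replacing a variable by its value under conditioning is the usual substitution rule. Equating a regression with a mean potential outcome is the ignorability argument of Rosenbaum and Rubin (1983), extended to continuous treatments by Hirano and Imbens (2004). We apply it with the counterfactual vector $V$ in the role of the treatment. Conditioning on potential mediators already appears in Pearl (2001), and Forastiere, Mattei and Ding (2018) study its relation to sequential ignorability.

Difficulties with versions in continuous causal models were examined by Gill and Robins (2001). Finding a common version first and invoking positivity afterwards is also the pattern of Forré's measure-theoretic causal calculus, as presented by Chen (2026, Theorem 3.7). Our proof uses none of these identification results.

## Appendix A. Assumptions

This appendix is not needed for the proof. It describes two situations in which the common null set of Section 3.2 comes for free.

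**Structural equations.** Let $Y(t,z)=f(t,z,X,\epsilon)$ with $f$ measurable, and suppose that (3.1) and (3.2) hold with the random vector $\epsilon$ in place of $Y(t,z)$. These are finitely many equalities of conditional laws, so they hold outside one null set. Taking images under $f(t,z,x,\cdot)$ gives (3.1) and (3.2) for all $z$ outside that set.

**Countable approximation.** Suppose that (3.1) and (3.2) hold for each $z$ outside a null set $N_z$. Suppose also that there is a countable $D\subseteq\mathcal Z$ such that each $Y(t,z)$ is a pointwise limit of variables $Y(t,z_n)$ with $z_n\in D$. Outside $\bigcup_{z\in D}N_z$, the equalities of laws hold for every $z_n$. They pass to $z$ by dominated convergence against bounded continuous functions.

The second situation includes discrete mediators and outcomes continuous in $z$, hence linear models. It also includes the probit and logit models $Y(t,z)=\mathbf 1\{a_t(X)+\gamma\cdot z+\epsilon>0\}$ on $\mathbb R^K$: choose rational $z_n$ with $\gamma\cdot z_n\uparrow\gamma\cdot z$. The outcome models of Jérolon et al. are therefore all covered.

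## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

Let $Y(t,V)$ be any of the counterfactuals of Section 3.1. Given $V=v$, it equals $Y(t,v)$. Hence, for almost every $(v,s,x)$,

$$
\mathcal L\big(Y(t,V)\mid V=v,T=s,X=x\big)
\overset{(3.2)}{=}\mathcal L\big(Y(t,v)\mid T=s,X=x\big)
\overset{(3.1)}{=}\mathcal L\big(Y(t,v)\mid X=x\big).
$$

Taking means gives (1.1). These means exist almost everywhere because $Y(t,V)$ is integrable. We set $g_t=0$ wherever its defining integral does not converge absolutely, and $g_t$ is measurable by Fubini's theorem.

*Restrict (1.1) to a treatment arm.* Take $V=Z(t)$. On $\{T=t\}$ we have $V=Z$ and $Y(t,V)=Y$, so for every bounded measurable $h$,

$$
\mathbb E\big[\{Y-g_t(Z,X)\}\,h(Z,X)\,\mathbf 1\{T=t\}\big]=0 .
$$

This says that $g_t$ is a version of $\mu_t$.

*Average (1.1).* We obtain

$$
\mathbb E[Y(t,V)]=\iint g_t(z,x)\,dF_{V\mid X=x}(z)\,dF_X(x). \tag{B.1}
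$$

When $V=Z(t')$, (3.1) and consistency give $F_{V\mid X=x}=F_{Z\mid T=t',X=x}$. Each of (3.3)–(3.6) is now the difference of two instances of (B.1).

Finally, by positivity, two versions of $\mu_t$ agree $\nu\otimes F_X$-almost everywhere. They therefore give the same integral whenever the inner law has a $\nu$-density, as $F_{Z\mid T=t',X=x}$ does. $\square$

### B.2 Proof of Corollary 3.2

Put $\bar g_t(m,x)=\int g_t((m,w),x)\,dF_{W(t)\mid X=x}(w)$, with the same convention for divergent integrals. By (3.1) and the assumed independence, the law of $W(t)$ given $(M(t'),T,X)$ is its law given $X$. Integrating $W(t)$ out of (1.1) yields

$$
\mathbb E[Y(t,M(t'),W(t))\mid M(t'),T,X]=\bar g_t(M(t'),X).
$$

As above, taking $t'=t$ and restricting to $\{T=t\}$ shows that $\bar g_t$ is a version of $\mathbb E[Y\mid M=m,T=t,X=x]$. Averaging for $t'=1$ and $t'=0$, with $F_{M(t')\mid X=x}=F_{M\mid T=t',X=x}$, gives the formula. These two laws have the same null sets by positivity, so any version may be used. $\square$

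## Appendix C. Complementary results

In these examples $K=2$, there are no covariates, and $T$ is a fair coin independent of the potential mediators.

**Example C.1 (the null set cannot depend arbitrarily on $z$).** Let $M(0),M(1),W(0),W(1)$ be independent standard normal variables, and set

$$
Y(t,z)=T\,\mathbf 1\{z=Z(1)\}.
$$

For each fixed $z$ we have $Y(t,z)=0$ almost surely. Thus (3.1) and (3.2) hold for each $z$ separately, and positivity holds. The observed outcome is $Y=T$, so $\mu_t=t$ almost everywhere. For $t=1$, the right sides of (3.3)–(3.6) are $0,0,1,1$, whereas

$$
\delta(1)=\tfrac12,\qquad\delta^Z(1)=\tfrac12,\qquad\zeta(1)=0,\qquad\tau=\tfrac12 .
$$

All four formulas fail under this weaker reading of SIMMA.

**Example C.2 (the version matters in (3.3)).** Let $M(0),W(0),W(1)$ be independent standard normal variables, let $M(1)=W(0)$, and let $Y(t,z)=0$. SIMMA holds and all effects vanish. Both $Z(0)$ and $Z(1)$ are standard normal in the plane, so $\mathbf 1\{m=w\}$ is a version of $\mu_0$. With this version, the right side of (3.3) at $t=0$ equals $1$.

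**Example C.3 (both removals of conditioning are needed).** Let $M(0),M(1),W(0),W(1)$ be independent fair coins.

- If $Y(t,z)=T$, then (3.2) holds and $V\perp\!\!\!\perp T$. Here $\tau=0$, but (3.6) gives $1$.
- If $Y(t,m,w)=t\,\mathbf 1\{m=M(1)\}$, then (3.1) holds. Here $\delta^Z(1)=\tfrac12$, but (3.4) gives $0$.
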